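# WORST-CASE PERTURBATION INTERVALS FOR INDIVIDUAL PRINCIPAL ANGLES IN AN $A$-BASED SCALAR PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a given principal angle between the column spaces of two matrices can move when the matrices vary within prescribed norm tolerances that preserve full column rank. The angles are measured in a real or complex $A$-based scalar product. If one matrix is perturbed, we find the range of every angle exactly, with endpoints given by one-parameter eigenvalue problems. If both matrices are perturbed, the same formula in a doubled space gives an enclosure. Every point of this enclosure is attained after the tolerances are multiplied by $3/\sqrt2<2.13$, provided that the enlarged tolerances still preserve the rank. No separation of the angles is assumed. An example shows that the classical condition number estimates can exceed the true range by an arbitrarily large factor.

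**Key words.** principal angles, canonical correlations, scalar product, perturbation analysis, Hermitian pencil, min-max principle

## 1. Introduction.

Let $F$ and $G$ be real or complex matrices of full column rank and of sizes $n\times p$ and $n\times q$, where $p\ge q$. Denote their column spaces by $\mathcal F$ and $\mathcal G$. Fix a Hermitian positive definite matrix $A$. Lengths, angles and projectors in the $n$-dimensional space always refer to the scalar product $(u,v)=v^*Au$.

For a subspace $\mathcal X$ and an $N$-dimensional subspace $\mathcal Y$, put
$$
\theta_k(\mathcal X,\mathcal Y)=\min_{\dim\mathcal V=k}\ \max_{v\in\mathcal V}\angle(v,\mathcal X)=\max_{\dim\mathcal V=N-k+1}\ \min_{v\in\mathcal V}\angle(v,\mathcal X),\tag{1.1}
$$
where $\mathcal V\subseteq\mathcal Y$ and $v\neq0$. The numbers $\theta_k=\theta_k(\mathcal F,\mathcal G)$, $k=1,\dots,q$, are the *principal angles*, and their cosines are the canonical correlations.

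We describe the uncertainty in the data by positive semidefinite matrices $E_F$ and $E_G$. The pair $\widetilde F=F+\Delta F$, $\widetilde G=G+\Delta G$ is called $\tau$-*admissible* if
$$
\Delta F^*A\,\Delta F\le\tau^2E_F,\qquad \Delta G^*A\,\Delta G\le\tau^2E_G ,
$$
and *admissible* if this holds with $\tau=1$. Let $\eta_F$ be the least nonnegative number with $E_F\le\eta_F^2F^*AF$, define $\eta_G$ likewise, and let $\eta=\max\{\eta_F,\eta_G\}$.

The usual condition $\|A^{1/2}\Delta F\|_2\le\delta$ corresponds to $E_F=\delta^2I$. Then $\eta_F$ is the relative error times the condition number of $A^{1/2}F$. Diagonal matrices $E_F$ and $E_G$ describe column scaling.

If $\tau\eta<1$, the $\tau$-admissible pairs form a compact convex set of pairs of full rank. Hence the perturbed angle $\widetilde\theta_k$ fills a compact interval containing $\theta_k$, which we denote by $\mathcal I_k(\tau)$. Throughout, we assume that
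$$
n\ge p+m,\qquad m=q-k+1,
$$
since otherwise the $k$th angle vanishes for every pair.

Estimates of $\mathcal I_k(1)$ begin with the first-order analysis of Björck and Golub [1]. Finite perturbations were treated by Wedin [13], Sun [12], and Golub and Zha [5]; see also Drmač [4] for column scaling. For $p=q$, Knyazev and Argentati [6, Theorems 5.3, 5.4, 5.6, 5.7] proved that
$$
|\cos\widetilde\theta_k-\cos\theta_k|\le c_1\eta_F+c_2\eta_G,\qquad|\sin\widetilde\theta_k-\sin\theta_k|\le c_3\eta_F+c_4\eta_G,\tag{1.2}
$$
with constants $c_i\le1$ that depend on the direction of the perturbation. For the angles themselves, one has [13, 11]
$$
|\widetilde\theta_k-\theta_k|\le\arcsin\eta_F+\arcsin\eta_G.\tag{1.3}
$$

Later work [9, 11, 7] controls the changes of all the angles together by majorization, in terms of the angles between a subspace and its perturbation. Such results do not record how the ill-conditioned directions of $F$ and $G$ lie relative to the principal vectors. For a single angle they allow the same change whatever the value of $k$.

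Our aim is to find $\mathcal I_k(1)$ itself. Let $S,C,E$ be positive semidefinite matrices of order $N$ with $S+C>0$. Write $\lambda_k(X,Y)$ for the $k$th smallest eigenvalue of the pencil $X-\lambda Y$. Define $\omega_k^\pm(S,C,E)\in[0,\pi/2]$ by
$$
\sin^2\omega_k^-=\max\Big\{0,\ \sup_{0<t<1}\lambda_k\Big(S-\frac{E}{1-t},\ S+\frac Ct\Big)\Big\},\qquad
\omega_k^+(S,C,E)=\frac\pi2-\omega^-_{N-k+1}(C,S,E).\tag{1.4}
$$

**THEOREM 1.1.** *Let $\eta<1$ and $n\ge p+q-k+1$.*

(a) *If $E_F=0$, then $\mathcal I_k(1)=[\omega_k^-,\omega_k^+]$, where*
$$
S=G^*A(I-P_{\mathcal F})G,\qquad C=G^*AP_{\mathcal F}G,\qquad E=E_G .
$$

(b) *For arbitrary $E_F$ and $E_G$, take*
$$
S=\tfrac12[F,-G]^*A[F,-G],\qquad C=\tfrac12[F,G]^*A[F,G],\qquad E=\operatorname{diag}(E_F,E_G),
$$
*and put $\Omega_k^-=2\omega_k^-$ and $\Omega_k^+=\min\{\pi/2,\,2\omega_k^+\}$. Then $\mathcal I_k(1)\subseteq[\Omega_k^-,\Omega_k^+]$.*

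(c) *If $\sqrt2\,\eta<1$, then $[\theta_k,\Omega_k^+]\subseteq\mathcal I_k(\sqrt2)$.*

(d) *If $3\eta/\sqrt2<1$, then $[\Omega_k^-,\theta_k]\subseteq\mathcal I_k(3/\sqrt2)$.*

In particular, when $3\eta/\sqrt2<1$,
$$
\mathcal I_k(1)\subseteq[\Omega_k^-,\Omega_k^+]\subseteq\mathcal I_k(3/\sqrt2).
$$
This optimality holds for each pair $F,G$ and each index $k$, and not merely for a specially chosen example. To our knowledge, neither the exact range nor an enclosure with this property has been obtained before. Formula (1.4) is in the spirit of the scaling formulas for the structured singular value [3] and the real stability radius [10].

In Section 2, we show how to turn perturbations of individual vectors into one linear perturbation. Section 3 treats one perturbed matrix. It also gives an exact counterpart of the direction-dependent estimates of [6]. In Section 4, we perturb both matrices, prove parts (b)–(d), and find the least value of $\widetilde\theta_1$ and the greatest value of $\widetilde\theta_q$ exactly. Examples are collected in Section 5.

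## 2. Linear Selection of Perturbations.

All spaces below are finite-dimensional, and all seminorms are of the form $w\mapsto\|Rw\|$ with $R$ linear. For a Hermitian form $H$, let $n_\ge(H)$ be the number of its nonnegative eigenvalues. This is the largest dimension of a subspace on which $H\ge0$. Put $n_\le(H)=n_\ge(-H)$.

We often use the following factorization [2]. If $f$ and $g$ are linear maps with $\|fw\|\le\|gw\|$ for all $w$, then $f=Zg$ for a contraction $Z$.

The first lemma is Yuan's lemma [14] when $k=1$. In the complex case it can be deduced from the description of higher rank numerical ranges by Li and Sze [8]. We use their method of block reduction and pairing, in a form that also covers the real case.

**LEMMA 2.1.** *Let $H_t=(1-t)H_0+tH_1$ be Hermitian forms with $n_\ge(H_t)\ge k$ for $0<t<1$. Then $H_0$ and $H_1$ are both nonnegative on some $k$-dimensional subspace.*

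*Proof.* By continuity, the hypothesis also holds at $t=0$ and $t=1$. Fix $\epsilon>0$. Choose invertible Hermitian matrices $B_i$ with $H_i<B_i<H_i+\epsilon I$ such that $B_0^{-1}B_1$ has distinct eigenvalues. This is possible because the excluded pairs lie in the zero set of a nonzero polynomial. Each $B_t=(1-t)B_0+tB_1$, $0\le t\le1$, has at least $k$ positive eigenvalues.

Eigenvectors of $B_0^{-1}B_1$ for eigenvalues $\zeta$ and $\zeta'$ are orthogonal in both forms unless $\zeta'=\bar\zeta$. The space therefore splits into blocks that are orthogonal in both forms: a line for each real eigenvalue, and a plane for each nonreal conjugate pair.

Consider a plane with eigenvectors $x,x'$ for $\zeta,\bar\zeta$. On it,
$$
B_t(ax+bx')=2\operatorname{Re}\big(w(1-t+t\zeta)\big),\qquad w=a\bar b\,x'^*B_0x,
$$
where $x'=\bar x$ and $b=\bar a$ in the real case. Since $B_0$ is invertible, $w$ takes every complex value. Thus each $B_t$ has exactly one positive eigenvalue on the plane. Choosing $w$ with $\operatorname{Re}w>0$ and $\operatorname{Re}(w\zeta)>0$, we get a vector that is positive for both forms.

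Take one such vector from each plane, and one from each line on which both forms are positive. Suppose that $j>0$ further vectors are needed to reach $k$. Among the remaining lines, some are positive exactly for $t<a_i$, where $a_1\ge a_2\ge\cdots$. Others are positive exactly for $t>b_i$, where $b_1\le b_2\le\cdots$. The rest are never positive. The values $t=0$ and $t=1$ show that there are at least $j$ lines of each of the first two kinds.

We have $b_i<a_{j+1-i}$ for $i\le j$. Otherwise, at $t=b_i$, at most $(i-1)+(j-i)<j$ of the remaining lines would be positive. On the two lines in question choose $x,x'$ with $B_t(x)=a_{j+1-i}-t$ and $B_t(x')=t-b_i$. Then $B_t(x+x')>0$ for all $t$.

We now have $k$ vectors that are mutually orthogonal and positive in both forms. On their span, $H_i>-\epsilon I$. Let $\epsilon\to0$ and use the compactness of the set of $k$-dimensional subspaces. □

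**LEMMA 2.2.** *Let $g:\mathcal W\to\mathcal Z$ be linear, let $\rho$ be a seminorm and $Q$ a Hermitian form on $\mathcal W$, and let $a,b\ge0$. Let $P$ be an orthogonal projector in $\mathcal Z$ with $\operatorname{rank}P\ge\dim\mathcal W$. Suppose that for each $w$ there is a vector $z$ with*
$$
\|z-gw\|\le\rho(w),\qquad a\|Pz\|^2-b\|(I-P)z\|^2\ge Q(w).
$$
*Then $z$ can be chosen to depend linearly on $w$.*

*Proof.* On $\mathcal W\times\mathcal Z$ consider the forms
$$
B=\rho(w)^2-\|z-gw\|^2,\qquad H=a\|Pz\|^2-b\|(I-P)z\|^2-Q(w).
$$
If $0<t\le a$, then $H+tB\ge0$ on $\{0\}\times\operatorname{ran}P$. If $t>a$, then $H+tB$ is strictly concave in $z$. Its maximizer is linear in $w$, and its maximum is nonnegative by hypothesis.

Hence $n_\ge(H+tB)\ge\dim\mathcal W$ for all $t>0$. Lemma 2.1 gives a subspace of dimension $\dim\mathcal W$ on which $H\ge0$ and $B\ge0$. On it, $w=0$ implies $z=0$, so it is the graph of a linear map on $\mathcal W$. □

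**COROLLARY 2.3.** *Let $g:\mathcal W\to\mathcal Z$ be linear, with $\dim\mathcal Z\ge\dim\mathcal W$. Let the seminorms $\nu,\rho$ satisfy $\nu(w)\le\|gw\|+\rho(w)$. Then there is a linear $f:\mathcal W\to\mathcal Z$ with $\|fw\|\le\rho(w)$ and $\|gw+fw\|\ge\nu(w)$.*

*Proof.* Each vector $gw$ can be lengthened by $\rho(w)$. Apply Lemma 2.2 with $P=I$, $a=1$ and $Q=\nu^2$. □

Now let $\rho$ be a seminorm on a subspace $\mathcal Y$, with $\rho(v)<\|v\|$ for $v\ne0$. Call a linear map $e$ from $\mathcal Y$ into the ambient space a $\rho$-*perturbation* if $\|ev\|\le\rho(v)$ for all $v$. Then $I+e$ is injective, and
$$
\angle(v,v+ev)\le\beta(v):=\arcsin\frac{\rho(v)}{\|v\|}.\tag{2.1}
$$
The $\tau$-admissible perturbations of $G$ are precisely the $\tau\rho_G$-perturbations of $\mathcal G$, where $\rho_G(Gy)^2=y^*E_Gy$. We define $\rho_F$ on $\mathcal F$ in the same way.

**COROLLARY 2.4.** *Let $\mathcal V\subseteq\mathcal Y$, $\dim\mathcal X\ge\dim\mathcal V$, and $0\le\theta\le\pi/2$. If $\angle(v,\mathcal X)\le\theta+\beta(v)$ on $\mathcal V$, then some $\rho$-perturbation $e$ of $\mathcal Y$ satisfies $\angle(v+ev,\mathcal X)\le\theta$ on $\mathcal V$.*

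*Proof.* If $\angle(v,\mathcal X)\le\theta$, put $z=v$. Otherwise turn the line of $v$ toward $\mathcal X$ through the angle $\angle(v,\mathcal X)-\theta$, and let $z$ be the projection of $v$ on the new line. In both cases $\|z-v\|\le\rho(v)$ and $\angle(z,\mathcal X)\le\theta$.

Lemma 2.2 with $P=P_{\mathcal X}$, $a=\sin^2\theta$, $b=\cos^2\theta$ and $Q=0$ makes $z$ linear on $\mathcal V$. Writing $\rho(v)=\|Rv\|$, we get $z-v=ZRv$ with a contraction $Z$. Take $e=ZR$. □

## 3. Perturbation of One Matrix.

We keep $\mathcal Y$, $\rho$ and $\beta$ as above, put $N=\dim\mathcal Y$, and fix a subspace $\mathcal X$ of any dimension. In a basis of $\mathcal Y$, let $S,C,E$ be the matrices of the forms $\|(I-P_{\mathcal X})v\|^2$, $\|P_{\mathcal X}v\|^2$ and $\rho(v)^2$. We first give (1.4) a geometric meaning.

**LEMMA 3.1.** *With $\mathcal V\subseteq\mathcal Y$,*
$$
\omega_k^-=\max\Big\{0,\ \min_{\dim\mathcal V=k}\ \max_{v\in\mathcal V}\big(\angle(v,\mathcal X)-\beta(v)\big)\Big\},\tag{3.1}
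$$
$$
\omega_k^+=\min\Big\{\frac\pi2,\ \max_{\dim\mathcal V=N-k+1}\ \min_{v\in\mathcal V}\big(\angle(v,\mathcal X)+\beta(v)\big)\Big\}.\tag{3.2}
$$

*Proof.* Let $0\le\theta\le\pi/2$, $c=\cos\theta$, $s=\sin\theta$ and $P=P_{\mathcal X}$. Taking sines shows that $\angle(v,\mathcal X)-\theta\le\beta(v)$ is equivalent to
$$
c\|(I-P)v\|\le s\|Pv\|+\rho(v).\tag{3.3}
$$
By (1.4), $\omega_k^-\le\theta$ if and only if $n_\ge(M_t)\ge k$ for all $0<t<1$, where
$$
M_t(v)=\frac{s^2\|Pv\|^2}{t}+\frac{\rho(v)^2}{1-t}-c^2\|(I-P)v\|^2 .
$$
If (3.3) holds on a $k$-dimensional subspace, then every $M_t$ is nonnegative there by the Cauchy–Schwarz inequality.

For the converse, introduce the forms
$$
H_0(v,z)=s^2\|Pv\|^2-\|c(I-P)v-z\|^2,\qquad H_1(v,z)=\rho(v)^2-\|z\|^2 .
$$
The maximum of $(1-t)H_0+tH_1$ over $z$ equals $t(1-t)M_t(v)$, and it is attained at $z=(1-t)c(I-P)v$. So Lemma 2.1 gives a $k$-dimensional subspace on which $H_0,H_1\ge0$. This subspace projects injectively to $\mathcal Y$, and the triangle inequality gives (3.3) on its image.

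This proves (3.1). Replacing $\mathcal X$ by $\mathcal X^\perp$ gives (3.2). □

**THEOREM 3.2.** *For every $\rho$-perturbation $e$,*
$$
\omega_k^-\le\theta_k(\mathcal X,(I+e)\mathcal Y)\le\omega_k^+ .
$$
*If $\dim\mathcal X\ge k$ and $\dim\mathcal X^\perp\ge N-k+1$, every value in this interval is attained.*

*Proof.* By (2.1), $|\angle(v+ev,\mathcal X)-\angle(v,\mathcal X)|\le\beta(v)$. Substituting this into the two expressions in (1.1) and using Lemma 3.1, we obtain the bounds.

To attain $\omega_k^-$, apply Corollary 2.4 to an optimal subspace in (3.1), with $\theta=\omega_k^-$. To attain $\omega_k^+$, apply it to an optimal subspace in (3.2), with $\mathcal X^\perp$ in place of $\mathcal X$ and $\theta=\pi/2-\omega_k^+$. The intermediate values follow by continuity, since the $\rho$-perturbations form a convex set. □

Taking $\mathcal X=\mathcal F$, $\mathcal Y=\mathcal G$ and $\rho=\rho_G$ proves Theorem 1.1(a).

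**REMARK 3.1.** *The supremum in (1.4) need not be located accurately in order to obtain a rigorous estimate. Every single value of $t$ gives a valid bound.*

Information on the direction of the perturbation can also be used without loss.

**THEOREM 3.3.** *Fix matrices $L$ and $R$, and suppose that $G+L\Delta R$ has full column rank whenever $\|\Delta\|_2\le1$. For $0\le\theta\le\pi/2$, define*
$$
H(y,z)=\|P_{\mathcal F}(Gy+Lz)\|^2-\cos^2\theta\,\|Gy+Lz\|^2,\qquad B(y,z)=\|Ry\|_2^2-\|z\|_2^2 .
$$
*Some matrix of this class has $\widetilde\theta_k\le\theta$ if and only if $n_\ge(tB+H)\ge k$ for all $t>0$. Some matrix of the class has $\widetilde\theta_k\ge\theta$ if and only if $n_\ge(tB-H)\ge m$ for all $t>0$.*

*Proof.* By (1.1), $\widetilde\theta_k\le\theta$ means that $H(y,\Delta Ry)\ge0$ on a $k$-dimensional space of vectors $y$. Since $B(y,\Delta Ry)\ge0$, the condition is necessary.

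Conversely, Lemma 2.1 gives a $k$-dimensional subspace on which $H,B\ge0$. The inequality $B\ge0$ shows that it projects injectively to the variable $y$, and that $z=\Delta Ry$ on it for a contraction $\Delta$. The second statement is proved in the same way from the other expression in (1.1). □

**REMARK 3.2.** *Theorem 3.3 sharpens the estimates from which the constants of [6] arise. Let $p=q$, let $\gamma=\|P_{\mathcal G}-P_{\widetilde{\mathcal G}}\|<1$, and put $\mathcal N=(\mathcal G+\widetilde{\mathcal G})\cap\mathcal G^\perp$. The proofs of [6, Lemmas 5.1 and 5.2] bound the increase of the cosine by $\gamma\|P_{\mathcal F}P_{\mathcal N}\|$, and that of the sine by $\gamma\|(I-P_{\mathcal F})P_{\mathcal N}\|$.*

*Choose $A$-orthonormal bases $G$ of $\mathcal G$ and $L$ of $\mathcal G+\widetilde{\mathcal G}$, and let $R=\gamma I$. The class in Theorem 3.3 contains the basis $P_{\widetilde{\mathcal G}}G$ of $\widetilde{\mathcal G}$, and the two bounds of [6] hold throughout this class. Theorem 3.3 determines the exact largest increases on the class, so it is never weaker. Exchanging $\mathcal G$ with $\widetilde{\mathcal G}$ and then treating $\mathcal F$, as in [6], gives estimates at least as strong as (1.2).*

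## 4. Perturbation of Both Matrices.

We regard the pair $\mathcal F,\mathcal G$ as the single subspace $\mathcal Y=\mathcal F\times\mathcal G$ of the doubled space, and we compare it with the diagonal $\mathcal D=\{(a,a)\}$. For $z=(u,v)\in\mathcal Y$, put
$$
\rho(z)^2=\rho_F(u)^2+\rho_G(v)^2,\qquad \psi(z)=\angle(z,\mathcal D),\qquad \gamma(z)=\arcsin\frac{\rho(z)}{\|z\|}.
$$
Since $\|P_{\mathcal D}z\|^2=\|u+v\|^2/2$, the matrices $S,C,E$ of Section 3 are now those of Theorem 1.1(b). Moreover,
$$
\cos2\psi(z)=\frac{2\operatorname{Re}(u,v)}{\|z\|^2}.
$$

*Proof of Theorem 1.1(b).* The eigenvalues of the form $2\operatorname{Re}(u,v)$ on $\mathcal Y$ are $\pm\cos\theta_j$, together with $p-q$ zeros. Thus $\theta_k(\mathcal D,\mathcal F\times\mathcal G)=\theta_k/2$ for $k\le q$, and the same holds for the perturbed pair. An admissible pair defines a $\rho$-perturbation of $\mathcal Y$, so the bounds of Theorem 3.2 apply. □

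The converse is harder, because a general $\rho$-perturbation of $\mathcal Y$ mixes the two factors. We need two lemmas. Fix $0<\theta<\pi/2$, and put $c=\cos\theta$ and $s=\sin\theta$. For $0<\lambda<1$ with $\lambda\ne c$, define a form on $\mathcal F\times\mathcal G$ by
$$
\Phi_\lambda=2\operatorname{Re}(u,v)-\|u\|^2-\lambda^2\|v\|^2+\frac{1-\lambda^2}{c-\lambda}\Big(\frac{\rho_F(u)^2}{\lambda}+\lambda\rho_G(v)^2\Big).
$$

**LEMMA 4.1.** *If $\theta\ge\Omega_k^-$, then $n_\ge(\Phi_\lambda)\ge k$ for $0<\lambda<c$. If $\theta\le\Omega_k^+$, then $n_\le(\Phi_\lambda)\ge p+m$ for $c<\lambda<1$.*

*Proof.* Put
$$
\mu=\frac{1-\lambda^2}{c-\lambda}=c+\lambda+\frac{s^2}{c-\lambda}.
$$
For a unit vector $z=(u,v)$, let $b=\psi(z)-\theta/2$. Then
$$
\Phi_\lambda(\sqrt\lambda\,u,\ v/\sqrt\lambda)=\cos(\theta+2b)-\lambda+\mu\sin^2\gamma(z).\tag{4.1}
$$
Expanding $\cos(\theta+2b)$, we also find
$$
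\cos(\theta+2b)-\lambda+\mu\sin^2b=\frac{\big((c-\lambda)\cos b-s\sin b\big)^2}{c-\lambda}.\tag{4.2}
$$

In the first case $\mu>0$, and (3.1) gives a $k$-dimensional subspace on which $b\le\gamma(z)$. If $b\le0$, then $\cos(\theta+2b)\ge c>\lambda$, and (4.1) is positive. If $0<b\le\gamma(z)$, then (4.1) is at least (4.2), which is nonnegative.

In the second case $\mu<0$, and (3.2) gives a subspace of dimension $p+m$ on which $b\ge-\gamma(z)$. If $b\ge0$, then $\cos(\theta+2b)\le c<\lambda$, and (4.1) is negative. If $-\gamma(z)\le b<0$, then (4.1) is at most (4.2), which is nonpositive. □

Next we construct a family that is affine in its parameter, so that Lemma 2.1 applies to it. Let $\tau\eta<1$ and $\epsilon\ge0$. Choose positive semidefinite operators $\Sigma$ on $\mathcal F$ and $R$ on $\mathcal G$ with
$$
\|\Sigma u\|=\tau\rho_F(u),\qquad\|Rv\|=\sqrt2\,\rho_G(v).
$$
The operator $\Gamma=(I-\Sigma^2)^{1/2}$ is invertible and commutes with $\Sigma$. For $(v,h,\xi)\in\mathcal G\times\mathcal F\times\mathcal G$, define $g\in\mathcal F$ by
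$$
P_{\mathcal F}v=\Gamma g+\Sigma h .\tag{4.3}
$$
Consider the following forms, the first in $(v,h,\xi)$ and the second in $(u,v)$:
$$
\Psi_\ell=\|g\|^2-\ell\|v\|^2+\big(\ell-s^2+\epsilon(1-\ell)\big)\|Rv\|^2+2c\operatorname{Re}(\xi,Rv)-\frac{c^2-\ell}{s^2}\big(\|h\|^2+\|\xi\|^2\big),
$$
$$
\Theta_\ell=2\operatorname{Re}(u,v)-\|u\|^2-\ell\|v\|^2+\frac{1-\ell}{c^2-\ell}\big(\|\Sigma u\|^2+\ell\|Rv\|^2\big)+\epsilon(1-\ell)\|Rv\|^2 .
$$

**LEMMA 4.2.** *If $\ell<c^2$, then $n_\ge(\Psi_\ell)=n_\ge(\Theta_\ell)$. If $\ell>c^2$, then $n_\le(\Psi_\ell)=n_\le(\Theta_\ell)-p$.*

*Proof.* Let $r=s^2/(c^2-\ell)$. Then $1+r=(1-\ell)/(c^2-\ell)$ and $\ell-s^2+rc^2=\ell(1+r)$. By (4.3), $(\Gamma u,g)=(u,v)-(\Sigma u,h)$. Completing the squares gives
$$
\Psi_\ell-\|g-\Gamma u\|^2=\Theta_\ell-\frac1r\big(\|h+r\Sigma u\|^2+\|\xi-rcRv\|^2\big).
$$
As forms in $(u,v,h,\xi)$, the left side is congruent to $\Psi_\ell\oplus(-I_p)$, and the right side to $\Theta_\ell\oplus(-r^{-1}I_{p+q})$. Compare their inertias. □

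We can now construct the required perturbations. To increase the angle we move $\mathcal F$ first, and to decrease it we move $\mathcal G$ first.

*Proof of Theorem 1.1(c).* Since $\mathcal I_k(\sqrt2)$ is a compact interval containing $\theta_k$, it suffices to attain $\widetilde\theta_k\ge\theta$ for each $0<\theta<\Omega_k^+$. Take $\tau=\sqrt2$ and $\epsilon=0$.

*Step 1: choice of a subspace.* For $c<\lambda<1$ we have $2/(c+\lambda)\ge1/\lambda$ and $c-\lambda<0$. Hence $\Theta_{\lambda^2}\le\Phi_\lambda$. Lemmas 4.1 and 4.2 give $n_\le(\Psi_\ell)\ge m$ for $c^2<\ell<1$.

By Lemma 2.1, there is an $m$-dimensional subspace on which $\Psi_1\le0$ and $\Psi_{c^2}\le0$. With $j=\xi+cRv$, these inequalities read
$$
\|g\|^2+\|h\|^2+\|j\|^2\le\|v\|^2,\qquad\|g\|^2\le c^2\|v\|^2+\|Rv\|^2-2c\operatorname{Re}(j,Rv).\tag{4.4}
$$
The first shows that $v=0$ forces $h=\xi=0$. Thus $g,h,j$ are linear functions of $v$ on an $m$-dimensional subspace $\mathcal V\subseteq\mathcal G$.

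For a unit vector $v\in\mathcal V$, let $b=\arcsin\|Rv\|$. We claim that
$$
\arccos\|g\|\ge\theta-b.\tag{4.5}
$$
If not, then $b<\theta$ and $\|g\|>\cos(\theta-b)$, so $\|j\|<\sin(\theta-b)$. The second inequality in (4.4) then gives
$$
\|g\|^2\le c^2+\sin^2b+2c\sin b\,\sin(\theta-b)=\cos^2(\theta-b),
$$
a contradiction.

*Step 2: perturbation of $\mathcal F$.* By (4.4), the map $v\mapsto(g,h)$ is a contraction. Complete it to an isometry
$$
J:\mathcal V\to\mathcal F\times\mathcal F\times\mathcal V,\qquad Jv=(g,h,Tv),
$$
and let $\Pi=I-JJ^*$. For $u\in\mathcal F$, put $u_1=(\Gamma u,0,0)$ and $u_2=(0,\Sigma u,0)$.

We have $\|u_1+u_2\|=\|u\|$, and (4.3) gives $J^*(u_1+u_2)=P_{\mathcal V}u$. Therefore $\|\Pi(u_1+u_2)\|=\|(I-P_{\mathcal V})u\|$, and
$$
\|\Pi u_1\|\le\|(I-P_{\mathcal V})u\|+\|\Pi u_2\|.
$$
Since $\dim\mathcal V^\perp=n-m\ge p$, Corollary 2.3 gives a linear map $f:\mathcal F\to\mathcal V^\perp$ with
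$$
\|fu\|\le\|\Pi u_2\|,\qquad\|(I-P_{\mathcal V})u+fu\|\ge\|\Pi u_1\|.
$$

Define $\widetilde u=u-J^*u_2+fu$. Then $\|\widetilde u-u\|\le\|u_2\|=\sqrt2\,\rho_F(u)$, so this is a $\sqrt2$-admissible perturbation of $F$. Also $P_{\mathcal V}\widetilde u=J^*u_1$, and hence $\|\widetilde u\|\ge\|u_1\|=\|\Gamma u\|$. For a unit vector $v\in\mathcal V$, it follows that
$$
|(\widetilde u,v)|=|(\Gamma u,g)|\le\|\widetilde u\|\,\|g\|.
$$
By (4.5), $\angle(v,\widetilde{\mathcal F})\ge\theta-b$.

*Step 3: perturbation of $\mathcal G$.* Apply Corollary 2.4 to $\mathcal V$, with the seminorm $\sqrt2\,\rho_G$, the subspace $\mathcal X=\widetilde{\mathcal F}^\perp$ of dimension $n-p\ge m$, and the angle $\pi/2-\theta$. It gives a $\sqrt2$-admissible $\widetilde G$ such that $\angle(\widetilde v,\widetilde{\mathcal F})\ge\theta$ on an $m$-dimensional subspace of $\widetilde{\mathcal G}$. By (1.1), $\widetilde\theta_k\ge\theta$. □

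*Proof of Theorem 1.1(d).* It suffices to attain $\widetilde\theta_k\le\theta$ for each $\Omega_k^-<\theta<\pi/2$. Take $\tau=3/\sqrt2$ and $\epsilon=1/4$.

*Step 1: choice of a subspace.* For $0<\ell<c^2$, let $\lambda=\max\{\sqrt\ell,\,c/3\}$. Then
$$
\frac{9}{2(c^2-\ell)}\ge\frac1{\lambda(c-\lambda)},\qquad\frac{2\ell}{c^2-\ell}+\frac12\ge\frac\lambda{c-\lambda}.\tag{4.6}
$$
Indeed, if $\lambda=c/3$, the right sides are $9/(2c^2)$ and $1/2$. If $\lambda=\sqrt\ell\ge c/3$, the two inequalities reduce to $7\lambda\ge2c$ and $(c-\lambda)^2\ge0$.

Since $\ell\le\lambda^2$, (4.6) implies $\Theta_\ell\ge\Phi_\lambda$. Lemmas 4.1, 4.2 and 2.1 now give a $k$-dimensional subspace $\mathcal W$ on which $\Psi_0\ge0$ and $\Psi_{c^2}\ge0$. All vectors in Step 2 are linear functions on $\mathcal W$.

*Step 2: perturbation of $\mathcal G$.* Write the nonnegative form $s^2\Psi_0$ on $\mathcal W$ as $c^2\|a\|^2$, with $a$ linear. Expanding $\Psi_0$, we get
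$$
c^2\|h\|^2+c^2\|a\|^2+\|c\xi-s^2Rv\|^2=s^2\big(\|g\|^2+\tfrac14\|Rv\|^2\big).\tag{4.7}
$$
Direct subtraction also gives
$$
\Psi_{c^2}-s^2\Psi_0=c^2\big(\|g\|^2+\|h\|^2+\|\xi+cRv\|^2-\|v\|^2\big).
$$
Let $d=\Gamma h-\Sigma g$, so that $\|g\|^2+\|h\|^2=\|P_{\mathcal F}v\|^2+\|d\|^2$. The inequality $\Psi_{c^2}\ge0$ becomes
$$
\|(I-P_{\mathcal F})v\|^2\le\|d\|^2+\|a\|^2+\|\xi+cRv\|^2 .
$$
Hence $(I-P_{\mathcal F})v=Z(d,a,\xi+cRv)$ for a contraction $Z$ with values in $\mathcal F^\perp$.

By (4.7) and the triangle inequality,
$$
\frac cs\,\|(h,a,\xi)\|\le\|g\|+\big(\tfrac12+s\big)\|Rv\|.
$$
Since $\dim\mathcal F\ge k$, Corollary 2.3 gives a linear function $y\in\mathcal F$ such that, with $\widetilde g=g+y$,
$$
\|y\|\le\big(\tfrac12+s\big)\|Rv\|,\qquad c\,\|(h,a,\xi)\|\le s\|\widetilde g\|.\tag{4.8}
$$

Define
$$
\widetilde v=\Gamma\widetilde g+\Sigma h+Z(d-\Sigma y,\,a,\,\xi).
$$
Then $\widetilde v-v=\Gamma y-Z(\Sigma y,0,cRv)$, and the two terms are orthogonal. Therefore
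$$
\|\widetilde v-v\|^2\le\|y\|^2+c^2\|Rv\|^2\le\big(\tfrac54+s\big)\|Rv\|^2\le\tfrac92\,\rho_G(v)^2.\tag{4.9}
$$
By factorization, $\widetilde v=v+ev$ for a $\tau\rho_G$-perturbation $e$ of $\mathcal G$. Put $\widetilde{\mathcal G}=(I+e)\mathcal G$.

Since $d-\Sigma y=\Gamma h-\Sigma\widetilde g$, we have $\|\widetilde v\|^2\le\|\widetilde g\|^2+\|(h,a,\xi)\|^2$. Together with (4.8), this gives
$$
c\|\widetilde v\|\le\|\widetilde g\|,\qquad c\|h\|\le s\|\widetilde g\|.\tag{4.10}
$$

*Step 3: perturbation of $\mathcal F$.* If $\widetilde g=0$, then $h=\xi=0$ by (4.8) and $\widetilde v=0$ by (4.10). In that case $v=0$, because $I+e$ is injective. Thus the vectors $u=\Gamma^{-1}\widetilde g$ fill a $k$-dimensional subspace $\mathcal U\subseteq\mathcal F$.

Let $u\in\mathcal U$ be a unit vector, and put $b=\arcsin\|\Sigma u\|$, so that $\|\widetilde g\|=\cos b$. If $\theta+b<\pi/2$, then (4.10) gives
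$$
\operatorname{Re}(u,\widetilde v)=\|\widetilde g\|^2+\operatorname{Re}(\Sigma u,h)\ge\frac{\cos b\,\cos(\theta+b)}{c}\ge\|\widetilde v\|\cos(\theta+b).
$$
The middle expression is positive, so $\widetilde v\ne0$ and $\angle(u,\widetilde{\mathcal G})\le\theta+b$. The last inequality is trivial if $\theta+b\ge\pi/2$.

Apply Corollary 2.4 to $\mathcal U$, with the seminorm $\tau\rho_F$ and with $\mathcal X=\widetilde{\mathcal G}$, of dimension $q\ge k$. We obtain a $\tau$-admissible $\widetilde F$ whose column space has a $k$-dimensional subspace within the angle $\theta$ of $\widetilde{\mathcal G}$. Hence $\widetilde\theta_k\le\theta$. □

**REMARK 4.1.** *The interval $[\Omega_k^-,\Omega_k^+]$ may be intersected with that of (1.3), and parts (b)–(d) remain true for the intersection. This is useful for well-conditioned matrices with very different tolerances, where (1.3) can be the smaller of the two.*

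For the two outermost endpoints, no enlargement of the tolerances is needed. Let $\alpha(u)=\arcsin(\rho_F(u)/\|u\|)$ and $\beta(v)=\arcsin(\rho_G(v)/\|v\|)$.

**THEOREM 4.3.** *If $\eta<1$ and $n>p$, then, with $u\in\mathcal F$ and $v\in\mathcal G$ nonzero,*
$$
\min\mathcal I_1(1)=\max\Big\{0,\ \min_{u,v}\big(\angle(u,v)-\alpha(u)-\beta(v)\big)\Big\},
$$
$$
\max\mathcal I_q(1)=\min\Big\{\frac\pi2,\ \max_v\min_u\big(\angle(u,v)+\alpha(u)+\beta(v)\big)\Big\}.
$$

*Proof.* By (2.1), $|\angle(\widetilde u,\widetilde v)-\angle(u,v)|\le\alpha(u)+\beta(v)$. So the right sides are valid bounds.

To attain the first, take a minimizing pair. Use Corollary 2.4 on the line of $v$ to turn it toward $u$, and then on the line of $u$ to turn it toward $\widetilde v$.

To attain the second, take a maximizing $v$, and let $\theta$ be the smaller of $\pi/2$ and $\min_u(\angle(u,v)+\alpha(u))$. Corollary 2.4 with $\mathcal V=\mathcal F$ and $\mathcal X=v^\perp$ gives an admissible $\widetilde F$ with $\angle(v,\widetilde{\mathcal F})\ge\theta$. Applied to the line of $v$ with $\mathcal X=\widetilde{\mathcal F}^\perp$, it then gives $\angle(\widetilde v,\widetilde{\mathcal F})\ge\min\{\pi/2,\ \theta+\beta(v)\}$. □

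## 5. Examples.

Our first example compares the exact range with earlier estimates. Let $A=I$, $n=4$, $0<\varphi<\pi/2$, $s=\sin\varphi$, $c=\cos\varphi$ and $\kappa>1/s$. With $U$ the plane rotation through $\pi/4$, put
$$
F=[e_1,\ e_2],\qquad G=[\,ce_1+se_3,\ \ \kappa^{-1}e_4\,]\,U .
$$
Then $\theta_1=\varphi$, and $G$ has condition number $\kappa$. Its columns have equal lengths, so equilibrating them changes nothing. Take $E_F=0$ and $E_G=\delta^2I$, with $\eta=\kappa\delta<1$ and $0<\delta<c$.

The estimate (1.3) allows a change of $\arcsin\eta$. The estimates (1.2) are of the same order on this class. Indeed, adding $\delta(se_1-ce_3)$ to $\kappa^{-1}e_4$ makes the constants of [6] at least $s$ for the cosine and at least $c$ for the sine.

In the orthonormal basis $ce_1+se_3,\ e_4$ of $\mathcal G$,
$$
S=\operatorname{diag}(s^2,1),\qquad C=\operatorname{diag}(c^2,0),\qquad E=\operatorname{diag}(\delta^2,\eta^2).
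$$
Formula (3.2) gives $\omega_1^+=\varphi+\arcsin\delta$. The two eigenvalues in (1.4) are
$$
f_1(t)=\frac{s^2-\delta^2/(1-t)}{s^2+c^2/t},\qquad f_2(t)=1-\frac{\eta^2}{1-t}.
$$
Their common value at the crossing point is a lower bound for $\sup_t\min\{f_1,f_2\}$. Dropping $\delta^2$ from $f_1$ makes that function increasing, and the new crossing gives an upper bound. Thus
$$
(1-\eta^2)\,\frac{s^2-\kappa^{-2}}{1-\kappa^{-2}}\le\sin^2\omega_1^-\le(1-\eta^2)\,s^2 .
$$

For $s=0.6$, $\kappa=10^{10}$ and $\delta=10^{-16}$, the exact range of $\sin\widetilde\theta_1-0.6$ is approximately
$$
[-3\cdot10^{-13},\ \ 8\cdot10^{-17}].
$$
The classical estimates allow changes of order $10^{-6}$. First-order theory at the principal vector predicts changes of order $10^{-16}$, so it misses the lower endpoint.

For fixed $\varphi$ and small $\eta$, the width of the range is $O(\delta+\eta^2)$. Its ratio to $\eta$ tends to zero as $\kappa\to\infty$ and $\eta\to0$. If $F$ is also perturbed, with $E_F=\delta^2I$, then (1.3) and Theorem 1.1(c), (d) show that $[\Omega_1^-,\Omega_1^+]$ still has width $O(\delta+\eta^2)$.

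Our second example concerns the constants. Let $F$ and $G$ be unit vectors in the plane, with $E_F=0$ and $E_G=\delta^2$. A $\tau$-admissible perturbation changes the angle by at most $\arcsin(\tau\delta)$.

If $0<\theta_1<\pi/2$, then $\psi$ is least at vectors with $\|u\|=\|v\|$, where $\sin\gamma=\delta/\sqrt2$. By (3.2), $\Omega_1^+=\theta_1+\sqrt2\,\delta+o(\delta)$. Hence the factor $\sqrt2$ in Theorem 1.1(c) cannot be decreased.

If $\theta_1=\pi/2$, the vector $(0,G)$ in (3.1) gives $\Omega_1^-\le\pi/2-2\arcsin\delta$. Hence the factor in Theorem 1.1(d) cannot be smaller than $2$. We have not determined its best value in $[2,\,3/\sqrt2]$.

## 6. Conclusion.

For tolerances that preserve full column rank, the results are as follows.

- When one matrix is perturbed, the range of each principal angle is given exactly by (1.4). This also gives the range of its sine and of the corresponding canonical correlation.
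- An exact inertia criterion handles perturbations of one matrix with restricted directions. It is never weaker than the direction-dependent estimates of [6].
- When both matrices are perturbed, each angle has an explicit enclosure. Every point of it is attained with tolerances at most $3/\sqrt2$ times larger, provided that these still preserve the rank.
- The least value of the smallest angle and the greatest value of the largest angle are found exactly when both matrices are perturbed. The other endpoints are determined only up to the factors in Theorem 1.1.
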